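\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{remark}
\newtheorem{myrem}{Remark}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\title{\bf The Leader's Riccati Equation in Backward-Forward Stackelberg Mean Field Games Is Generically Not Solvable by Linear Differential Equations}
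\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the Riccati equation behind the leader's strategy in the scalar linear-quadratic (LQ) Stackelberg mean field game of Cong and Shi, where the leader's state solves a backward stochastic differential equation. We assume the usual sign conditions and a mean field weight $\Gamma\le1$. When the coefficient $C_0$ of the martingale integrand in the leader's drift vanishes, the solution is a quotient of solutions of a linear system. We prove that no formula of this kind exists in general. For almost every choice of the coefficients, six entries of the solution are algebraically independent over every field obtained by solving finitely many linear differential systems in succession. Consequently, if the followers' initial mean is nonzero, the leader's limiting optimal cost, as a function of the horizon, has no finite expression in matrix exponentials, quadratures and hypergeometric functions. In an explicit family of games this cost is rational for $C_0=0$ and has no such expression for any $C_0\neq0$. On the other hand, nested linear systems approximate the solution at a factorial rate.

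\vspace{2mm}

\noindent{\bf Keywords:}\quad Stackelberg mean field game, backward stochastic differential equation, Riccati equation, Radon's lemma, algebraic independence

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 49N80, 91A65, 34M15, 12H05

\section{Introduction}

{\it Mean field games} (MFGs) go back to Lasry and Lions \cite{LL} and to Huang et al. \cite{HMC}. Their {\it linear-quadratic} (LQ) versions are popular largely because the equilibria can be written down. Moon and Ba\c{s}ar \cite{MB} treated LQ-MFGs with a Stackelberg leader. Huang et al. \cite{HWW} let the state of a major player solve a {\it backward stochastic differential equation} (BSDE), and Si and Wu \cite{SW} did the same for a leader. Cong and Shi \cite{CS} applied the direct approach to a backward leader whose state and control both act on the followers. Their decentralized strategies are built from a $3\times3$ Riccati equation.

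The usual tool for solving such an equation is Radon's lemma \cite{AFIJ}, which writes the solution as $\alpha\beta^{-1}$, where $(\alpha,\beta)$ solves a linear system. The lemma does not cover the additional term created by multiplicative noise, studied by Wonham \cite{Wonham}. Accordingly, the explicit representations in Ma and Yong \cite{MY} and Yong \cite{Yong} concern special cases. In the game of \cite{CS} the followers' noise is additive, but the additional term still appears, because the leader's drift contains $C_0z_0$, where $z_0$ is the martingale integrand. Proposition 4.1 of \cite{CS} states a representation $\alpha\beta^{-1}$. Its proof verifies the equation without that term, and so applies when $C_0=0$. This leaves open whether a larger linear system, or several linear systems solved one after another, can handle $C_0\ne0$.

Questions of this type belong to differential algebra. Nishioka \cite{Nishioka} and Umemura \cite{Umemura} gave a negative answer for the first Painlev\'e equation, and Noordman et al. \cite{NPT} for classes of autonomous first order equations. Rosenlicht \cite{Rosenlicht} found a criterion for scalar autonomous equations, which Eagles and Jimenez \cite{EJ} extended to systems; see also Kumbhakar and Srinivasan \cite[Corollary 1.3]{KS}. The work closest to ours is Jaoui \cite{Jaoui}, who used a nonresonant equilibrium to prove a stronger property, strong minimality, for polynomial vector fields of degree and dimension at least two whose coefficients are all generic. That theorem does not apply here, since Riccati fields form a very thin subfamily of the quadratic ones. Moreover, the game selects one particular solution, which could be exceptional.

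In this paper, we show that the representation cannot be extended. Our contributions are the following.

$\bullet$ For almost every admissible choice of the coefficients, six entries of the leader's Riccati solution are algebraically independent over every finite tower of linear differential equations (Theorems \ref{general} and \ref{generic}). This also holds for the numerical example of \cite{CS} when its value $C_0=1$ is replaced by any transcendental number. In these cases, if the followers' initial mean is nonzero, the leader's limiting optimal cost lies in no such tower.

$\bullet$ We construct an explicit family of games in which the solution lies in such a tower if and only if $C_0=0$ (Theorem \ref{family}).

$\bullet$ We determine what remains of the linear representation. The Riccati equation is solvable on every horizon when $\Gamma\le1$ and the weights have the usual signs (Theorem \ref{global}). The formula of \cite{CS} is the first term of a sequence of nested linear representations, and we find the exact order of their error when $B_0C_0\ne0$ (Proposition \ref{approx}).

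Section 2 states the problem. Section 3 proves the positive results, and Section 4 proves the impossibility results. Section 5 checks the hypotheses on the numerical example and deduces the statement for almost all coefficients. Section 6 concludes.

We write $e_1,e_2,e_3$ for the standard basis vectors and put
$$E:=e_1e_1^\top,\qquad E_*:=e_2e_3^\top+e_3e_2^\top,\qquad J:=\mathrm{diag}(1,-1,1).$$
A dot is a derivative in the time $t$, and a prime is a derivative in the remaining time $\tau=T-t$. By the entries of a symmetric matrix we mean those on or above the diagonal. A nonzero polynomial $P$ is a {\it Darboux polynomial} of a polynomial vector field $\cD$ if $\cD P=\kappa P$ for some polynomial $\kappa$, called its {\it cofactor}.

\section{Problem formulation}

In the game of \cite{CS}, the leader and the followers $i=1,\dots,N$ have scalar states
\begin{equation*}
\left\{
\begin{aligned}
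dx_0&=[A_0x_0+B_0u_0+C_0z_0]dt+z_0dW_0, & x_0(T)&=0,\\
dx_i&=[Ax_i+Bu_i+Fx_0+Gu_0]dt+DdW_i, & x_i(0)&=\xi_i.
\end{aligned}
\right.
\end{equation*}
The Brownian motions and the initial states are independent, and the $\xi_i$ are square integrable and identically distributed with mean $\bar\xi$. With $x^{(N)}:=\frac1N\sum_ix_i$, the costs are
\begin{align*}
J_0^N&=\frac12\mathbb E\Big\{\int_0^T\big[Q_0(x_0-\Gamma_0x^{(N)})^2+R_0u_0^2\big]dt+H_0x_0(0)^2\Big\},\\
J_i^N&=\frac12\mathbb E\Big\{\int_0^T\big[Q(x_i-\Gamma x^{(N)}-\Gamma_1x_0)^2+Ru_i^2+2Lu_iu_0\big]dt+Hx_i(T)^2\Big\}.
\end{align*}
The leader's control belongs to the space $\mathscr U_0$ of square integrable processes adapted to $W_0$. The model in \cite{CS} also has constant drifts, constant targets and a random terminal value for $x_0$. They do not enter the Riccati equation, and we have set them to zero. The following conditions are assumed throughout, and coefficients satisfying them are called admissible.

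\vspace{1mm}
\noindent{\bf (A1)} $Q_0,H_0,Q,H\ge0$ and $R_0,R>0$.

\noindent{\bf (A2)} $\Gamma\le1$.
\vspace{1mm}

For large $N$, (A2) is the condition of \cite[Theorem 3.1]{CS}. Put
$$b:=B^2/R,\quad g:=G-BL/R,\quad q:=Q(1-\Gamma),\quad \gamma:=Q\Gamma_1,\quad c:=C_0^2.$$
In the mean field limit, the followers' mean state $\bar x$ and mean adjoint $\bar p$ respond to $u_0$ through
\begin{equation}\label{limit}
\left\{
\begin{aligned}
dx_0&=[A_0x_0+B_0u_0+C_0z_0]dt+z_0dW_0, & x_0(T)&=0,\\
d\bar x&=[A\bar x-b\bar p+Fx_0+gu_0]dt, & \bar x(0)&=\bar\xi,\\
d\bar p&=-[A\bar p+q\bar x-\gamma x_0]dt+\bar z\,dW_0, & \bar p(T)&=H\bar x(T).
\end{aligned}
\right.
\end{equation}
The leader's limiting optimal cost is
$$V(T):=\inf_{u_0\in\mathscr U_0}\Big\{I(u_0;\bar\xi)+\frac12H_0x_0(0)^2\Big\},\qquad
I(u_0;\bar\xi):=\frac12\mathbb E\int_0^T\big[Q_0(x_0-\Gamma_0\bar x)^2+R_0u_0^2\big]dt.$$
Since $b,q,H\ge0$, the equation $\dot{\bar\Pi}+2A\bar\Pi-b\bar\Pi^2+q=0$, $\bar\Pi(T)=H$, is solvable for every $T$. The process $\bar p-\bar\Pi\bar x$ solves a linear BSDE whose inputs are $x_0$ and $u_0$ alone. Thus (\ref{limit}) is triangular and has a unique square integrable solution.

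Define
\begin{equation*}
\bA:=\begin{bmatrix}A_0&\frac{B_0g}{R_0}&0\\-Q_0\Gamma_0&-A&0\\ \gamma&0&-A\end{bmatrix},\quad
\bB:=\begin{bmatrix}\frac{B_0^2}{R_0}&0&0\\0&-Q_0\Gamma_0^2&q\\0&q&0\end{bmatrix},\quad
\bM:=\begin{bmatrix}Q_0&-F&0\\-F&-\frac{g^2}{R_0}&b\\0&b&0\end{bmatrix},
\end{equation*}
and $\cR(S):=\bB-\bA S-S\bA^\top-S\bM S$. The leader's Riccati equation \cite[(4.10)]{CS} is
\begin{equation}\label{Phi}
\dot\Phi-\Phi\mathcal B_2+\Phi\mathcal A_2\Phi-\mathcal A_1\Phi+\mathcal B_1+\mathcal C\Phi\mathcal C=0,\qquad\Phi(T)=0.
\end{equation}
In our notation its coefficients are
\begin{gather*}
\mathcal A_1=J(\bA+\bar\Pi E_*\bM)J,\qquad \mathcal B_2=(\bA+\bar\Pi E_*\bM)^\top,\qquad \mathcal A_2=-\bM J,\\
\mathcal B_1=J\big(\cR(\bar\Pi E_*)+\dot{\bar\Pi}E_*\big),\qquad\mathcal C=C_0E.
\end{gather*}
Hence the substitution
\begin{equation}\label{subst}
S(T-t)=J\Phi(t)+\bar\Pi(t)E_*
\end{equation}
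turns (\ref{Phi}) into the symmetric autonomous equation
\begin{equation}\label{Ric}
S'=\cR(S)+cS_{11}E,\qquad S(0)=S_0:=HE_*.
\end{equation}
If $c=0$, then $S=XY^{-1}$, where
\begin{equation}\label{Ham}
\begin{bmatrix}X\\Y\end{bmatrix}'=\bH\begin{bmatrix}X\\Y\end{bmatrix},\qquad
\begin{bmatrix}X(0)\\Y(0)\end{bmatrix}=\begin{bmatrix}S_0\\I_3\end{bmatrix},\qquad
\bH:=\begin{bmatrix}-\bA&\bB\\ \bM&\bA^\top\end{bmatrix}.
\end{equation}

The next definition describes the extensions of this formula that we allow.

\begin{mydef}\label{tower}
A linear tower of height $r$ is a chain of fields $\CC=\KK_0\subset\KK_1\subset\dots\subset\KK_r$ of meromorphic germs at some point $\tau_0\ge0$, such that $\KK_{j+1}$ is generated over $\KK_j$ by the components of a solution of a linear system $y'=\Theta y$, of any finite size, with coefficients in $\KK_j$. We identify the tower with $\KK_r$. A function is linearly solvable if its germ at some point lies in a linear tower.
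\end{mydef}

Each $\KK_j$ is closed under differentiation. The linearly solvable germs at a point form a field. It is closed under taking primitives, exponentials and algebraic functions, and under substitution into Bessel or hypergeometric functions, whenever the result is a meromorphic germ. By Radon's lemma it is also closed under solving matrix Riccati equations without a noise term. In particular $\bar\Pi$ is linearly solvable, so by (\ref{subst}) it makes no difference whether we study $\Phi$ or $S$.

\vspace{1mm}
\noindent{\bf (P)}: Decide whether $S(\cdot)$ and $V(\cdot)$ are linearly solvable when $C_0\ne0$.

\section{Solvability and approximation}

\subsection{Optimal cost of the leader}

We first show, by a standard verification argument, that $S$ exists globally and determines the cost. In particular, $S$ is real analytic on $[0,\infty)$.

\begin{mythm}\label{global}
Under (A1)-(A2), equation (\ref{Ric}) has a unique solution on $[0,\infty)$. Moreover, $S_{11}\ge0$ and
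\begin{equation}\label{value}
V(T)=\frac{\bar\xi^2}{2}\Big(\frac{H_0S_{12}(T)^2}{1+H_0S_{11}(T)}-S_{22}(T)\Big).
\end{equation}
\end{mythm}

\begin{proof}
Suppose that $S$ exists on $[0,T]$. For $\eta\in\mathbb R^3$, solve
$$dY=-\big(\bM S(T-t)+\bA^\top\big)Ydt-C_0EYdW_0,\qquad Y(0)=\eta,$$
and put $X:=S(T-t)Y$. Write $Y=(y_0,\bar x,\psi)^\top$ and $X=(x_0,w,\bar p)^\top$, and set
$$u_0:=-(B_0y_0-gw)/R_0,\qquad z_0:=-C_0S_{11}(T-t)y_0,\qquad e:=x_0-\Gamma_0\bar x.$$
By It\^o's formula, the drift of $X$ is $\bA X-\bB Y+C_0z_0e_1$. Hence $(x_0,\bar x,\bar p)$ solves (\ref{limit}) with $\bar\xi=\eta_2$. Also $w(T)=H\psi(T)$, and the drifts of $y_0,w,\psi$ are respectively
$$-Q_0e+Fw-A_0y_0-\gamma\psi,\qquad -Q_0\Gamma_0e-Aw-q\psi,\qquad A\psi-bw.$$
Let $(\tilde x_0,\tilde x,\tilde p)$ solve (\ref{limit}) with any control $\tilde u_0$ and any initial mean. It\^o's formula for $\tilde x_0y_0-\tilde xw+\tilde p\psi$, which vanishes at $T$, gives
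\begin{equation}\label{dual}
\mathbb E\int_0^T\big[Q_0e(\tilde x_0-\Gamma_0\tilde x)+R_0u_0\tilde u_0\big]dt=\eta_1\tilde x_0(0)-w(0)\tilde x(0)+\eta_3\tilde p(0).
\end{equation}
Taking $\tilde x(0)=0$ shows that $u_0$ is a critical point of the convex functional below. Taking the solution itself computes the minimum:
\begin{equation}\label{minimum}
\min_{u_0\in\mathscr U_0}\big\{I(u_0;\eta_2)-\eta_1x_0(0)-\eta_3\bar p(0)\big\}=-\tfrac12\eta^\top S(T)\eta.
\end{equation}

For $T$ in a bounded set, the triangular form of (\ref{limit}) gives a constant $K$ with
$$|x_0(0)|+|\bar p(0)|\le K(|\eta_2|+\|u_0\|_{L^2}),\qquad I(0;\eta_2)\le K\eta_2^2.$$
Since $I\ge\frac12R_0\|u_0\|_{L^2}^2$, the left side of (\ref{minimum}) is bounded in absolute value by a constant times $|\eta|^2$. So $S$ cannot blow up. Choosing $\eta=e_1$ and testing with $u_0=0$ gives $S_{11}\ge0$.

Finally, take $\eta=(\eta_1,\bar\xi,0)^\top$ with $\eta_1=-H_0S_{12}(T)\bar\xi/(1+H_0S_{11}(T))$. Then $\eta_1=-H_0x_0(0)$, and (\ref{dual}) shows that $u_0$ attains $V(T)$ and that $2V(T)=-\bar\xi w(0)$. This is (\ref{value}).
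\end{proof}

\subsection{Approximation by linear systems}

Freezing the noise term gives a natural iteration. Let $S^{[-1]}:=0$ and, for $k\ge0$,
$$(S^{[k]})'=\cR(S^{[k]})+cS_{11}^{[k-1]}E,\qquad S^{[k]}(0)=S_0.$$
Each step is solved by (\ref{Ham}) with $\bB+cS^{[k-1]}_{11}E$ in place of $\bB$, so $S^{[k]}$ lies in a tower of height $k+1$. Under (\ref{subst}), the matrix $\alpha\beta^{-1}$ of \cite[Proposition 4.1]{CS} corresponds to $S^{[0]}$.

\begin{mypro}\label{approx}
Under (A1)-(A2), every $S^{[k]}$ exists on $[0,\infty)$. If $B_0C_0=0$, then $S=S^{[0]}$. If $B_0C_0\ne0$ and $T>0$, then $S(T)\ne S^{[0]}(T)$, and there is $K\ge1$ such that, for all large $k$,
$$\frac1K\,\frac{(C_0^2T)^k}{(k+2)!}\le\|S(T)-S^{[k]}(T)\|\le K\,\frac{(C_0^2T)^k}{(k+2)!}.$$
\end{mypro}

\begin{proof}
Let $\Psi_k(\tau,s)$ be the transition matrix of $-\bA-\frac12(S+S^{[k]})\bM$, and put $\delta_k:=S_{11}-S_{11}^{[k]}$. Subtracting the equations gives
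\begin{equation}\label{diff}
S(\tau)-S^{[k]}(\tau)=c\int_0^\tau\delta_{k-1}(s)\Psi_k(\tau,s)E\Psi_k(\tau,s)^\top ds.
\end{equation}
A similar identity holds for $S^{[k]}-S^{[0]}$, with $S_{11}^{[k-1]}$ in place of $\delta_{k-1}$. Theorem \ref{global} applies to both $S$ and $S^{[0]}$. By induction, $S^{[0]}\le S^{[k]}\le S$. So the iterates are global, and are bounded on $[0,T]$ uniformly in $k$.

If $B_0=0$, then $x_0=0$ for every control, and (\ref{minimum}) gives $S_{11}=0$. Thus $S=S^{[0]}$ whenever $B_0C_0=0$. Now let $B_0C_0\ne0$. The function $\rho(s):=S_{11}(s)/s$ is analytic and nonnegative, and $\rho(0)=B_0^2/R_0>0$. Hence (\ref{diff}) gives $\delta_0(T)>0$. Iterating its $(1,1)$ entry yields
$$\delta_k(\tau)=\frac{c^{k+1}\tau^{k+2}}{(k+2)!}\,\mathbb E\Big[\rho(s_0)\prod_{j=0}^k\big(\Psi_j(s_{j+1},s_j)_{11}\big)^2\Big].$$
Here $s_{-1}<s_0<\dots<s_k$ are the order statistics of $k+2$ independent uniform points of $[0,\tau]$, and $s_{k+1}:=\tau$.

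The $j$th factor is $1+O(s_{j+1}-s_j)$, uniformly in $j$. Hence the expectation is bounded above for all $k$ and all $\tau\le T$. When all gaps are small, the integrand is also bounded below by a positive constant, and the largest gap tends to zero in probability. This gives both bounds for $\delta_k(T)$. Substituting the upper bound for $\delta_{k-1}$ in (\ref{diff}) bounds the full matrix.
\end{proof}

\section{Nonexistence of linear representations}

\subsection{An algebraic criterion}

In this subsection $\bx$ is a symmetric $n\times n$ matrix of indeterminates and $\bM$ is any symmetric complex matrix. Let $\cD_2$ be the vector field $\cD_2\bx=-\bx\bM\bx$, and let $\cD$ be the sum of $\cD_2$ and an affine vector field with complex coefficients.

\begin{mylem}\label{cofactor}
Let $\KK\supset\CC$ be a field. If $P\in\KK[\bx]$ is nonzero and homogeneous, and $\cD_2P=\kappa_1P$ for a linear form $\kappa_1$, then $\kappa_1=-\nu\tr(\bM\bx)$ for some integer $\nu$.
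\end{mylem}

\begin{proof}
Fix $v\in\CC^n$, put $\rho:=v^\top\bM v$, and let $\mathcal E$ be the Euler field $\mathcal E\bx=\bx$. The field $\cD_2+\rho\mathcal E$ vanishes at $vv^\top$. Its linear part there is
$$h\mapsto\rho h-vv^\top\bM h-h\bM vv^\top,$$
whose eigenvalues lie in $\{-\rho,0,\rho\}$. The lowest Taylor term of $P$ at $vv^\top$ is an eigenfunction of this linear field, with eigenvalue $\kappa_1(vv^\top)+\rho\deg P$. Hence $\kappa_1(vv^\top)\in\mathbb Z\,v^\top\bM v$. Since $\CC^n$ is not a countable union of proper algebraic subsets, one integer works for all $v$. The matrices $vv^\top$ span the symmetric matrices, and the result follows.
\end{proof}

The next statement is a form of the criterion of Rosenlicht and Eagles--Jimenez \cite{Rosenlicht,EJ,KS}. We include an elementary proof for the fields considered here.

\begin{mypro}\label{criterion}
Let $S$ be a holomorphic trajectory of $\cD$. Suppose that

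(i) the entries of $S$ are algebraically independent over $\CC$;

(ii) no nonconstant $f\in\CC(\bx)$ satisfies $\cD f=\lambda f+\lambda_0$ with $\lambda,\lambda_0\in\CC$.

\noindent Then the entries of $S$ are algebraically independent over every linear tower.
\end{mypro}

\begin{proof}
Otherwise some step $\KK\subset\KK(y)$ of a tower has the entries independent over $\KK$ and dependent over $\KK(y)$. Identify $\KK(S)$ with $\KK(\bx)$. Differentiation becomes $\partial+\cD$, where $\partial$ differentiates the coefficients.

After clearing denominators, there is a nontrivial relation whose coefficients lie in the $\KK$-span of the monomials in $y$ up to some degree. This span is closed under differentiation. So a $\KK$-basis $w=(w_1,\dots,w_p)^\top$ of it satisfies $w'=\Theta w$, with $\Theta$ over $\KK$. The space
$$\mathcal N:=\{v\in\KK(\bx)^p:\ v^\top w=0\}$$
is nonzero, is stable under $v\mapsto v'+\Theta^\top v$, and contains no nonzero vector of $\KK^p$.

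Let $\bv$ be the exterior product of a basis of $\mathcal N$, scaled so that its components are polynomials in $\KK[\bx]$ without a common factor. They do not all lie in $\KK$, since otherwise $\mathcal N=\{v:v\wedge\bv=0\}$ would have a basis in $\KK^p$. The stability of $\mathcal N$ gives
\begin{equation}\label{plucker}
\partial\bv+\cD\bv+\Theta_1\bv=\kappa\bv,
\end{equation}
with $\Theta_1$ a matrix over $\KK$ and $\kappa\in\KK(\bx)$. As $\bv$ has no common factor, $\kappa$ is a polynomial, of degree at most one. Applying Lemma \ref{cofactor} to the terms of highest degree, we get $\kappa=\kappa_0-\nu\tr(\bM\bx)$ with $\kappa_0\in\KK$ and $\nu\in\mathbb Z$.

Let $U\subset\CC[\bx]$ be the smallest complex subspace such that all components of $\bv$ lie in $\KK\otimes_\CC U$. It is spanned by their images under the $\CC$-linear maps $\KK\to\CC$. It is finite-dimensional, and $\dim U\ge2$ because the components have no common factor and do not all lie in $\KK$. By (\ref{plucker}), $U$ is invariant under $\cD+\nu\tr(\bM\bx)$. Triangularize this operator on $U$, and let $P_1,P_2$ be the first two basis vectors. Then $f=P_2/P_1$ contradicts (ii).
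\end{proof}

If the entries of $S$ are independent over every linear tower, then no nonconstant rational function of them is linearly solvable. For $\bar\xi\ne0$, the cost (\ref{value}) is such a function of $S_{11},S_{12},S_{22}$.

\subsection{An explicit family of games}

Consider the admissible coefficients with
\begin{equation}\label{special}
A_0=A=F=H=\Gamma_1=0,\qquad B_0=Q_0=R_0=\Gamma_0=\Gamma=1,\qquad G-BL/R=1.
\end{equation}
Here every player tracks the followers' average. When $G=0$, the leader moves that average only through the cross term $2Lu_iu_0$. Since $q=\gamma=H=0$, the third row and column of $S$ vanish. With $a:=S_{11}$, $d:=-S_{22}$ and $k:=1-S_{12}$, equation (\ref{Ric}) becomes
\begin{equation}\label{adk}
a'=k^2-a^2+ca,\qquad d'=k^2-d^2,\qquad k'=-(a+d)k,\qquad (a,d,k)(0)=(0,0,1).
\end{equation}

\begin{mythm}\label{family}
Assume (A1) and (\ref{special}). If $C_0=0$, then $a=d=\tau/(1+\tau^2)$ and $k=1/(1+\tau^2)$, so $V$ is rational. For every $C_0\ne0$, the functions $a,d,k$ are algebraically independent over every linear tower, and $V$ is not linearly solvable if $\bar\xi\ne0$.
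\end{mythm}

\begin{proof}
The first statement follows by substitution. Let $c>0$, and let $\cD$ be the vector field in (\ref{adk}). We check the conditions of Proposition \ref{criterion} with $n=2$. Here $\tr(\bM\bx)=a+d$.

{\it Step 1. The Darboux polynomials of $\cD$ are the constant multiples of powers of $k$.}

On the plane $k=0$ the field is $\cD_0=a(c-a)\partial_a-d^2\partial_d$. In the rational coordinates $s:=1/d$ and $\theta:=a/(a-c)$ it equals $\partial_s+c\theta\partial_\theta$. This field does not raise degrees. Hence its Darboux polynomials in $\CC[s,\theta]$ have constant cofactors, and comparing powers of $\theta$ shows that they are monomials in $\theta$. Its rational eigenfunctions are therefore the multiples of $\theta^i$, $i\in\mathbb Z$. Also, if $h$ is rational, then $\cD_0h$ cannot have a simple pole along $s=0$, because $\cD_0$ raises the order of any pole there by one.

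Let $P=\sum_jP_j(a,d)k^j$ be a Darboux polynomial with $P_0\ne0$. By Lemma \ref{cofactor}, its cofactor is $\kappa=\kappa_0-\nu(a+d)$. The coefficients of $k^0$ and $k^2$ in $\cD P=\kappa P$ give
\begin{equation}\label{orders}
\cD_0P_0=\kappa P_0,\qquad\big(\cD_0-2(a+d)-\kappa\big)P_2=-(\partial_a+\partial_d)P_0.
\end{equation}
The function $\rho:=d(a-c)$ satisfies $\cD_0\rho=-(a+d)\rho$. So $P_0$ is a constant multiple of $\rho^\nu\theta^i$, and $\kappa_0=ic$. Put $h:=\rho^2P_2/P_0$ and $\varphi:=(a-c)(\nu-ic/a)$. Then
$$\cD_0h=-\rho^2\Big(\frac ia+\frac{\nu-i}{a-c}+\frac\nu d\Big)=-\frac{\varphi}{s^2}-\frac{\nu(a-c)^2}{s}.$$
Since $\cD_0\varphi=-(a-c)(\nu a-ic^2/a)$, we obtain
\begin{equation}\label{pole}
\cD_0\Big(h-\frac\varphi s\Big)=\frac{c(a-c)(\nu a-ic)}{a}\cdot\frac1s.
\end{equation}
A simple pole is impossible, so $\nu=i=0$. Thus $\kappa=0$ and $P_0$ is constant.

If $P\ne P_0$, write $P-P_0=k^j\tilde P$ with $j\ge1$ and $k\nmid\tilde P$. Then $\tilde P$ has the nonzero cofactor $j(a+d)$, contrary to what was just proved. So $P$ is constant. Dividing an arbitrary Darboux polynomial by a power of $k$ finishes this step.

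{\it Step 2. Condition (ii).}

Suppose that $\cD f=\lambda f+\lambda_0$ with $f$ nonconstant. After an affine change of $f$, either $\cD f=\lambda f$ or $\cD f=1$. Write $f$ in lowest terms. In both cases the denominator is a Darboux polynomial.

In the first case the numerator is one as well. So $f$ is a multiple of $k^j$ with $j\ne0$, and $\cD f/f=-j(a+d)$ is not constant.

In the second case $f$ is not a polynomial, because $\cD$ vanishes at the origin. So $f=P/k^\nu$ with $\nu\ge1$ and $P_0\ne0$, and $\cD P+\nu(a+d)P=k^\nu$. The first equation in (\ref{orders}) holds with $\kappa_0=0$, so $i=0$. The second is unchanged unless $\nu=2$, in which case the constant $\rho^2/P_0$ is added to the right side of (\ref{pole}). The simple pole remains, which is a contradiction.

{\it Step 3. Condition (i).}

From (\ref{adk}), $k>0$, and hence $a,d>0$ for $\tau>0$. The inequality $a'\ge a(c-a)$ gives $\liminf_{\tau\to\infty}a\ge c$, so $k$ decays exponentially. The identity $d(\tau)+\int_0^\tau d^2=\int_0^\tau k^2$ shows that $d\to0$. On the other hand $(1/d)'\le1$, so $d\ge1/(2\tau)$ for large $\tau$.

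Suppose that $p(d,k)=0$ for a nonzero polynomial $p$, which we may take not divisible by $k$. For large $\tau$, $|p(d,0)|$ is bounded below by a negative power of $\tau$, whereas $p(d,0)=O(k)$. This is impossible, so $d$ and $k$ are algebraically independent.

The prime ideal of relations among $a,d,k$ therefore has height at most one. It is stable under $\cD$. If it were nonzero, it would be generated by an irreducible Darboux polynomial, that is, by $k$. But $k(0)=1$. This proves (i) and the theorem.
\end{proof}

\subsection{General coefficients}

Let $\FF$ be the field generated over $\QQ$ by the fifteen coefficients
\begin{equation}\label{list}
A_0,\ B_0,\ Q_0,\ R_0,\ \Gamma_0,\ A,\ B,\ F,\ G,\ Q,\ R,\ L,\ H,\ \Gamma,\ \Gamma_1.
\end{equation}
The matrix $\bH$ in (\ref{Ham}) is Hamiltonian, so its characteristic polynomial $\chi$ is even. Denote its roots by $\pm\lambda_1,\pm\lambda_2,\pm\lambda_3$. Its Galois group consists of signed permutations and has order at most $48$. We assume:

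\vspace{1mm}
\noindent{\bf (A3)} The Galois group of $\chi$ over $\FF$ has order $48$, and $Q_0\Gamma_0B_0(B_0-g\Gamma_0)\ne0$.
\vspace{1mm}

Then the six roots are distinct and conjugate. Changing the sign of a single $\lambda_i$ in a linear relation shows that $\lambda_1,\lambda_2,\lambda_3$ are linearly independent over $\QQ$. We choose their signs, and a number $\omega\in\CC$, so that $\operatorname{Re}(\omega\lambda_i)>0$ for all $i$.

Take a polynomial vector $v(\cdot)$ over $\FF$ such that $v(\lambda)$ is an eigenvector of $\bH$ for each root $\lambda$. Let $\binom{X_+}{Y_+}$ have columns $v(\lambda_i)$. Let $\binom{X_-}{Y_-}$ have columns $v(-\lambda_i)$, rescaled so that $Y_+^\top X_--X_+^\top Y_-=I_3$. These six columns form a symplectic basis. We write $(\xi_+,\xi_-)$ for coordinates in it.

\begin{mylem}\label{nonzero}
Under (A3), the following hold.

(i) $Y_+$ is invertible, and $\bK:=Y_+^{-1}Y_-$ is symmetric with nonzero diagonal entries.

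(ii) The subspace $\cL_0:=\{X=S_0Y\}$ of $\CC^6$ equals $\{\xi_-=Z^0\xi_+\}$ for a symmetric matrix $Z^0$ with no zero entry.

(iii) The vectors $\ell:=Y_+^\top e_1$ and $r:=Y_+^{-1}e_1$ have no zero component.
\end{mylem}

\begin{proof}
Every Lagrangian subspace $\cL$ is transversal to one of the eight subspaces
$$\mathrm{span}\{v(\pm\lambda_1),v(\pm\lambda_2),v(\pm\lambda_3)\}$$
obtained by choosing three signs \cite[\S41]{Arnold1}. Indeed, keep the plus sign for a set of indices whose vectors span a complement of $\cL\cap\{\xi_-=0\}$ in $\{\xi_-=0\}$. A vector of the resulting intersection with $\cL$ is symplectically orthogonal to $\{\xi_-=0\}$. It therefore belongs to that space, and so it vanishes.

The Galois group permutes the eight subspaces transitively. Hence a Lagrangian subspace defined over $\FF$ is transversal to all of them. This applies to $\{Y=0\}$ and to $\cL_0$. In particular $Y_+$ is invertible, and the two subspaces are the graphs $\{\xi_+=-\bK\xi_-\}$ and $\{\xi_-=Z^0\xi_+\}$ of symmetric matrices. Transversality after changing the $i$th sign gives $\bK_{ii}\ne0$ and $Z^0_{ii}\ne0$.

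For $\{i,j,k\}=\{1,2,3\}$, we have $Z^0_{ij}=0$ exactly when $\cL_0$ meets the span of $v(\lambda_j),v(-\lambda_j),v(-\lambda_k)$ nontrivially. By Galois symmetry, if one off-diagonal entry vanishes, then $Z^0$ is diagonal. In that case $\cL_0$ is invariant under $\bH^2$. With $\tilde\bA:=\bA+S_0\bM$, this means
$$0=\begin{bmatrix}I_3&-S_0\end{bmatrix}\bH^2\begin{bmatrix}S_0\\I_3\end{bmatrix}=\cR(S_0)\tilde\bA^\top-\tilde\bA\cR(S_0).$$
The first two rows of $\tilde\bA$ are $(A_0,B_0g/R_0,0)$ and $(-Q_0\Gamma_0,bH-A,0)$. The upper left $2\times2$ block of $\cR(S_0)$ is $\mathrm{diag}(B_0^2/R_0,-Q_0\Gamma_0^2)$. So the $(1,2)$ entry on the right is $-Q_0\Gamma_0B_0(B_0-g\Gamma_0)/R_0\ne0$. This proves (ii).

Finally, the Galois elements that permute $\lambda_1,\lambda_2,\lambda_3$ permute the components of $\ell$ and of $r$ in the same way. Neither vector is zero, and (iii) follows.
\end{proof}

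Put $\pi_i:=\ell_ir_i$. These numbers do not depend on the scaling of the eigenvectors, and their sum is $1$. Our last assumption is:

\vspace{1mm}
\noindent{\bf (A4)} $\pi_1^2+\pi_2^2+\pi_3^2\notin\{\frac13,\frac12\}$.
\vspace{1mm}

Different choices of signs for the $\lambda_i$ give conjugate values of this sum, so (A4) does not depend on the choice. Neither (A3) nor (A4) involves $C_0$.

We now pass to coordinates in which the equation with $c=0$ is linear. The subspace $\{\xi_-=Z\xi_+\}$ equals $\{X=SY\}$ when
\begin{equation}\label{SZ}
S=(X_++X_-Z)(Y_++Y_-Z)^{-1}=X_+Y_+^{-1}+Y_+^{-\top}Z(I_3+\bK Z)^{-1}Y_+^{-1}.
\end{equation}
This birational map has differential $h\mapsto Y_+^{-\top}(I_3+Z\bK)^{-1}h(I_3+\bK Z)^{-1}Y_+^{-1}$. Put $\Lambda:=\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3)$ and $a_+:=(X_+Y_+^{-1})_{11}$. The flow of $\bH$ multiplies $\xi_\pm$ by $e^{\pm\Lambda\tau}$, so (\ref{Ric}) becomes
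\begin{equation}\label{Zeq}
\begin{aligned}
Z'&=-\Lambda Z-Z\Lambda+c\,\mathcal G(Z),\qquad Z(0)=Z^0,\\
\mathcal G(Z)&:=\big[a_++r^\top Z(I_3+\bK Z)^{-1}r\big](I_3+Z\bK)\ell\ell^\top(I_3+\bK Z).
\end{aligned}
\end{equation}
The matrix $I_3+\bK Z^0$ is invertible because $\cL_0\cap\{Y=0\}=\{0\}$.

\begin{mythm}\label{general}
Assume (A1)-(A4). Let $C_0$ be transcendental over $\FF$, which excludes only countably many values. Then the six entries of $S$ are algebraically independent over every linear tower. The same holds for the entries $\Phi_{ij}$, $i\le j$. If $\bar\xi\ne0$, then $V$ is not linearly solvable.
\end{mythm}

\begin{proof}
We verify the conditions of Proposition \ref{criterion} for small complex $c$ outside a countable set, following Poincar\'e's method of a small parameter. We then remove the smallness. Let $\cD$ be the field in (\ref{Ric}), and let $\alpha$ range over the six pairs $ij$ with $i\le j$.

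{\it Step 1. Linearization at an equilibrium.}

At $c=0$, the eigenvalues of (\ref{Zeq}) at the origin are $\mu_{ij}(0)=-\lambda_i-\lambda_j$. They are distinct and satisfy $\operatorname{Re}(\omega\mu_\alpha)<0$. There is no resonance $\mu_\alpha=\sum_\beta m_\beta\mu_\beta$ with integers $m_\beta\ge0$ and $\sum m_\beta\ge2$, as one sees by adding up the coefficients of the independent numbers $\lambda_i$.

Poincar\'e's linearization theorem \cite[Chapter 5]{Arnold2} therefore gives coordinates $\zeta=\zeta(Z,c)$, holomorphic near $(0,0)$, with $\zeta(Z,0)=Z$, in which the equation is
\begin{equation}\label{diag}
\zeta_\alpha'=\mu_\alpha(c)\zeta_\alpha.
\end{equation}
We recall why the dependence on $c$ is holomorphic. The equilibrium and its eigenvectors are holomorphic in $c$. So is the polynomial substitution that removes the nonlinear terms up to any fixed degree. If this degree is large and $\varphi$ is the resulting flow, then $e^{-t\omega\,\mathrm{diag}(\mu)}\circ\varphi_{t\omega}$ converges uniformly near $(0,0)$ as $t\to+\infty$. The limit linearizes the field. At $c=0$ all these maps are the identity.

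{\it Step 2. Outside a countable set of $c$, the $\mu_\alpha(c)$ are linearly independent over $\QQ$.}

The derivative of $\mathcal G$ at $0$ is $h\mapsto(r^\top hr)\ell\ell^\top+a_+(h\bK\ell\ell^\top+\ell\ell^\top\bK h)$. Put $\sigma_i:=a_+\ell_i(\bK\ell)_i$. First order perturbation of simple eigenvalues gives
$$\mu_{ij}(c)=-\lambda_i-\lambda_j+c\big[\sigma_i+\sigma_j+(2-\delta_{ij})\pi_i\pi_j\big]+O(c^2),$$
where $\delta_{ij}$ is the Kronecker symbol. Suppose that $\sum_{i\le j}m_{ij}\mu_{ij}(c)\equiv0$ with integers $m_{ij}=m_{ji}$. The constant term gives $2m_{ii}+\sum_{j\ne i}m_{ij}=0$ for each $i$. The $\sigma_i$ then cancel from the linear term, which becomes
$$\sum_{i<j}m_{ij}t_{ij}=0,\qquad t_{ij}:=\pi_i^2+\pi_j^2-4\pi_i\pi_j.$$

By Galois symmetry, the rational linear relations among $t_{12},t_{13},t_{23}$ form a subspace of $\QQ^3$ invariant under all permutations. If it is nonzero, then either $t_{12}+t_{13}+t_{23}=0$ or $t_{12}=t_{13}=t_{23}$. The first case gives $\sum\pi_i^2=\frac12$. The second gives $(\pi_2-\pi_3)(1-5\pi_1)=0$. By Galois symmetry the $\pi_i$ are then equal, so $\sum\pi_i^2=\frac13$. Both cases contradict (A4).

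Hence $m=0$. Each nontrivial integer combination of the $\mu_\alpha$ is thus a nonzero holomorphic function of $c$, and the claim follows. In Steps 3 and 4, $c$ is small and lies outside this countable set.

{\it Step 3. Condition (i).}

At $c=0$ the solution is $e^{-\Lambda\tau}Z^0e^{-\Lambda\tau}$. It has no zero entry and tends to $0$ along the ray $\tau=t\omega$. Choose $\tau_1$ far out on this ray, and a path from $0$ to $\tau_1$ that avoids the discrete zeros of $\det(I_3+\bK Z(\tau))$. For small $c$, the solution of (\ref{Zeq}) continues along this path. It ends at a point $\zeta^*$ of the linearizing chart with all $\zeta^*_\alpha\ne0$.

A nontrivial polynomial relation among the entries of $S$ persists under this continuation. It gives a nonzero convergent power series $\sum_mp_m\zeta^m$ such that
$$\sum_mp_m(\zeta^*)^me^{t\omega\langle m,\mu\rangle}=0\qquad\text{for all large }t.$$
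The exponents $\omega\langle m,\mu\rangle$ are distinct, and only finitely many have real part above a given bound. Among the terms with $p_m\ne0$, take those with the largest real part, and divide by their common exponential rate. We obtain a nonzero finite sum of distinct purely oscillating exponentials that tends to $0$. This is impossible, since its mean square is positive.

{\it Step 4. Condition (ii) holds outside another countable set.}

Suppose that $\cD f=\lambda f+\lambda_0$ with $f$ rational and nonconstant, and let $S_*$ be the equilibrium $\zeta=0$. The reduced denominator of $f$ is a Darboux polynomial. If it does not vanish at $S_*$, then $\lambda f(S_*)+\lambda_0=0$, and the numerator of $f-f(S_*)$ is a Darboux polynomial. In either case some Darboux polynomial $P$ vanishes at $S_*$.

Let $\kappa$ be its cofactor. In the coordinates (\ref{diag}), solve $\cD\vartheta=\kappa-\kappa(S_*)$ term by term. The series converges, because the divisors $\langle m,\mu\rangle$ for nonzero multi-indices $m\ge0$ are bounded away from zero. Then $e^{-\vartheta}P$ is an eigenfunction of $\cD$. By Step 2 it is a single monomial in $\zeta$, and it vanishes at $0$. So $P$ vanishes on $\{\zeta_\alpha=0\}$ for some $\alpha=ij$.

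This hypersurface is a graph $Z_\alpha=h(\hat Z,c)$ over the five other entries $\hat Z$. The function $h$ is holomorphic near $(0,0)$, and $h(\cdot,0)=0$. By (\ref{SZ}), $h(\cdot,c)$ is algebraic for the value of $c$ under consideration. Choose $k\notin\{i,j\}$, and let $h(s,c)$ denote the restriction to the axis $\hat Z=se_ke_k^\top$. It is again algebraic. Indeed, one can remove the other variables one at a time, first dividing the relation by the largest possible power of that variable and then setting the variable to zero.

Suppose that this occurs for uncountably many $c$. Then one index $\alpha$ and one degree bound $n$ serve for uncountably many $c$. For these values, the Wronskian in $s$ of the functions $s^u(h(s,c)/c)^v$, $0\le u,v\le n$, vanishes identically. It is holomorphic in $c$, including at $0$, so it vanishes for every $c$. Hence $h_1(s):=\partial_ch(s,0)$ is algebraic.

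The graph is invariant under (\ref{Zeq}). The terms of first order in $c$ of the invariance equation, restricted to the axis, give
\begin{equation}\label{melnikov}
-2\lambda_ks\frac{dh_1}{ds}+(\lambda_i+\lambda_j)h_1=\mathcal G_{ij}(se_ke_k^\top)=\ell_i\ell_j\Big(a_++\frac{r_k^2s}{1+\bK_{kk}s}\Big).
\end{equation}
By Lemma \ref{nonzero}, the right side has order exactly $-1$ at the nonzero point $s=-1/\bK_{kk}$. Consider a Puiseux expansion of $h_1$ there. If its order is negative, the left side has order less than $-1$. Otherwise the left side has order greater than $-1$. This contradiction proves the claim.

{\it Step 5. Removal of the smallness.}

Since $\FF$ is countable, Steps 2-4 provide some $c_*$, transcendental over $\FF$, for which (i) and (ii) hold. There is a field automorphism of $\CC$ that fixes $\FF$ and sends $c_*$ to $C_0^2$. The coefficients of $\cD$, and the Taylor coefficients of $S$ at $0$, are polynomials in $c$ over $\FF$. So the automorphism preserves both (i) and (ii). Condition (i) passes from $\tau=0$ to any $\tau_0\ge0$ by analytic continuation. Proposition \ref{criterion}, together with (\ref{subst}) and (\ref{value}), now gives the theorem.
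\end{proof}

\section{Numerical example and generic coefficients}

The simulation in \cite[Section 5]{CS} takes
\begin{equation}\label{data}
\Gamma=\Gamma_0=\Gamma_1=\tfrac12,\qquad\text{all other coefficients in (\ref{list}) equal to }1.
\end{equation}
We check (A3) and (A4) for these data in exact arithmetic. Here $\FF=\QQ$, $b=1$, $g=0$ and $q=\gamma=\frac12$. Put $x(\lambda):=\lambda^2-\frac32$ and $n(\lambda):=\lambda^2+\frac\lambda2-\frac74$. Substitution in (\ref{Ham}) gives
\begin{gather*}
\chi(\lambda)=(\lambda^2-1)x(\lambda)^2-n(\lambda)n(-\lambda)=\lambda^6-5\lambda^4+9\lambda^2-\tfrac{85}{16},\\
v(\lambda)=\Big(x^2,\ \tfrac12(\lambda+1)n,\ -\tfrac12(\lambda+2)x,\ (\lambda+1)x^2,\ (\tfrac12-\lambda)x,\ \tfrac12n\Big)^\top.
\end{gather*}

\begin{mythm}\label{generic}
The conclusions of Theorem \ref{general} hold in each of the following cases.

(i) The data are (\ref{data}), and $C_0$ is any real transcendental number.

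(ii) The coefficients are admissible, and $C_0$ and the fifteen numbers (\ref{list}) are algebraically independent over $\QQ$.

\noindent In particular, they hold for Lebesgue almost every admissible choice of the coefficients.
\end{mythm}

\begin{proof}
(i) The cubic $\sigma^3-5\sigma^2+9\sigma-\frac{85}{16}$ has no root modulo $3$, so it is irreducible. It is strictly increasing on $\mathbb R$, so it has one real root. Its Galois group is therefore the full symmetric group.

Modulo $5$ we have $\chi\equiv\lambda^2(\lambda^4-1)$. By Hensel's lemma, four roots lie in the $5$-adic field $\QQ_5$, with residues $\pm1,\pm2$. The square of either remaining root has valuation $1$, like $85/16$. So these two roots are conjugate over $\QQ_5$. Thus the Galois group of $\chi$ contains the change of a single sign. By conjugation it contains all sign changes, and its order is $48$. Also $Q_0\Gamma_0B_0(B_0-g\Gamma_0)=\frac12$. This proves (A3).

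For (A4) we may choose the signs freely. Take the roots with residues $0,-1,2$ in the splitting field over $\QQ_5$. The last three components of $v$ give, modulo the maximal ideal,
$$Y_+\equiv\begin{bmatrix}1&0&0\\3&3&0\\1&0&1\end{bmatrix}.$$
Hence $(\pi_1,\pi_2,\pi_3)\equiv(1,0,0)$ and $\sum\pi_i^2\equiv1$. Since $\frac13\equiv2$ and $\frac12\equiv3$, (A4) holds.

(ii) Now $\FF$ is a field of rational functions in fifteen variables. The Galois group of a specialization with distinct roots embeds in the generic Galois group. So (i) shows that the latter has order $48$. The inequality in (A3) follows from algebraic independence.

The roots of $\chi$ are simple at (\ref{data}), so the inequalities in (A4) persist nearby. In particular they hold at some algebraically independent point. Any two such points are related by an automorphism of $\CC$, which preserves (A4). Finally, $C_0$ is transcendental over $\FF$, and Theorem \ref{general} applies.

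The algebraically dependent points lie in countably many hypersurfaces, which have measure zero.
\end{proof}

\begin{myrem}
``Almost every'' cannot be replaced by ``every with $B_0C_0\ne0$''. If $\Gamma_0=0$, then (\ref{Ric}) gives $S_{12}=S_{22}=0$ and
$$S_{11}'=B_0^2/R_0+(c-2A_0)S_{11}-Q_0S_{11}^2.$$
Two applications of Radon's lemma then solve the whole equation. Thus the obstruction needs both the term $C_0z_0$ and the leader's interest in the mean field.
\end{myrem}

\section{Conclusions}

We have shown that the linear representation of the leader's Riccati solution, valid for $C_0=0$, has no extension to general coefficients, whatever the size and number of the linear systems used. The impossibility holds for almost all admissible coefficients, and for every $C_0\ne0$ in the family (\ref{special}). When $\bar\xi\ne0$ it applies to the leader's limiting optimal cost itself, so a different decoupling cannot avoid it. It concerns exact formulas only: nested linear systems converge factorially fast, and the results do not affect the approximate equilibrium estimates in $N$.

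We have not classified the exceptional coefficients. In particular, the argument does not decide the data (\ref{data}) with the rational value $C_0=1$ used in \cite{CS}.

\begin{thebibliography}{99}

\bibitem{AFIJ} H. Abou-Kandil, G. Freiling, V. Ionescu, G. Jank, {\it Matrix Riccati Equations in Control and Systems Theory}, Birkh\"auser, 2003.

\bibitem{Arnold1} V. I. Arnold, {\it Mathematical Methods of Classical Mechanics}, 2nd ed., Springer, 1989.

\bibitem{Arnold2} V. I. Arnold, {\it Geometrical Methods in the Theory of Ordinary Differential Equations}, 2nd ed., Springer, 1988.

\bibitem{CS} W. Cong, J. Shi, Direct approach of linear-quadratic Stackelberg mean field games of backward-forward stochastic systems, arXiv:2401.15835, 2024.

\bibitem{EJ} C. Eagles, L. Jimenez, Internality of autonomous algebraic differential equations, preprint, 2024.

\bibitem{HWW} J. Huang, S. Wang, Z. Wu, Backward-forward linear-quadratic mean-field games with major and minor agents, {\it Probab. Uncertain. Quant. Risk}, 1 (2016), article 8.

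\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle, {\it Commun. Inf. Syst.}, 6 (2006), 221-252.

\bibitem{Jaoui} R. Jaoui, On the density of strongly minimal algebraic vector fields, arXiv:2301.06362, 2023.

\bibitem{KS} P. Kumbhakar, V. R. Srinivasan, Differential subfields of strongly normal extensions and algebraic differential equations, arXiv:2507.16435, 2025.

\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, {\it Jpn. J. Math.}, 2 (2007), 229-260.

\bibitem{MY} J. Ma, J. Yong, {\it Forward-Backward Stochastic Differential Equations and Their Applications}, Springer, 1999.

\bibitem{MB} J. Moon, T. Ba\c{s}ar, Linear quadratic mean field Stackelberg differential games, {\it Automatica}, 97 (2018), 200-213.

\bibitem{Nishioka} K. Nishioka, A note on the transcendency of Painlev\'e's first transcendent, {\it Nagoya Math. J.}, 109 (1988), 63-67.

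\bibitem{NPT} M. P. Noordman, M. van der Put, J. Top, Autonomous first order differential equations, arXiv:1904.08152, 2019.

\bibitem{Rosenlicht} M. Rosenlicht, The nonminimality of the differential closure, {\it Pacific J. Math.}, 52 (1974), 529-537.

\bibitem{SW} K. Si, Z. Wu, Backward-forward linear-quadratic mean-field Stackelberg games, {\it Adv. Difference Equ.}, 2021, article 73.

\bibitem{Umemura} H. Umemura, Second proof of the irreducibility of the first differential equation of Painlev\'e, {\it Nagoya Math. J.}, 117 (1990), 125-171.

\bibitem{Wonham} W. M. Wonham, On a matrix Riccati equation of stochastic control, {\it SIAM J. Control}, 6 (1968), 681-697.

\bibitem{Yong} J. Yong, A leader-follower stochastic linear quadratic differential game, {\it SIAM J. Control Optim.}, 41 (2002), 1015-1041.

\end{thebibliography}

\end{document}
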